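# Learning Instance-Dependent Noise Transition Models without Anchor Points: Posterior Contraction and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting crowdsourced labels requires knowing how each annotator errs on each instance. Guo, Wang and Yi (2023) proved that a sparse Bayesian network learns these instance-dependent transition matrices in Hellinger distance, provided it is trained on *anchor points*, whose true class is certain. We remove this requirement when each instance has three informative annotators and the crowd favors the correct class on average. Let $\epsilon_N^2=\varpi^2+\zeta_N$, where $\varpi$ is the approximation error and $\zeta_N$ the network complexity per observation; the earlier squared rate was $\varpi+\zeta_N$. Without anchors, the posterior contracts at rate $\epsilon_N$ in total variation and in a weighted Hellinger distance. With $R$ annotators and class-overlap exponent $\alpha$, the class-conditional squared Hellinger rate is $\epsilon_N^2+(e^{-cR}\epsilon_N^2)^{(1+\alpha)/(2+\alpha)}$. These rates are minimax over sparse networks, up to logarithms and the value of $c$. We also construct a generalized posterior that needs no assumption on the class probability function. On $\delta$-pseudo anchor points, it eliminates the additive error of order $\delta$ in the earlier guarantee.

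## 1 Introduction

Crowdsourced labels are inexpensive but unreliable. A standard remedy describes each annotator by a *noise transition matrix* [1] and uses the estimated matrices to infer the true labels. Since some instances are harder than others, a realistic transition matrix is a function of the instance.

The closest earlier work is that of Guo, Wang and Yi [2], who model this function by sparse networks with a spike and slab prior. Their Theorem 1 gives posterior contraction from $n$ anchor points at the squared Hellinger rate $\varpi_{n1}+\varpi_{n2}+\zeta_n$, where the $\varpi_{nj}$ are $L^2$ approximation errors. If the nominal class only has probability at least $1-\delta$, their radius gains a term $C\delta$ [2, footnote 2]. Thus the result gives no consistency for a fixed $\delta$, and it does not cover ambiguous instances.

Other work addresses related questions. The method of [3] protects a classifier against a misspecified label posterior. The recovery guarantees of [4] concern instance-independent matrices, and [5] treats instance-dependent corruptions as outliers. Hanada and Futami [6] estimate calibration from three or more annotators whose binary channels are shared across instances. Building on Kruskal's theorem [7, 8], Liu, Cheng and Zhang [9] show that three informative i.i.d. labels are necessary and sufficient to identify the matrix at a given instance; this identifiability statement carries no rate. The multi-view guarantee obtained from the robust Kruskal theorem [10] requires mixing weights bounded away from zero. Here the weights are the class probabilities of an instance, and most of them are typically near zero. We know of no earlier anchor-free contraction rate or minimax rate for instance-dependent annotator matrices.

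In this paper, we **learn the transition matrices without anchor points** and **determine the statistical cost of doing so**. The contributions are as follows. (1) We prove anchor-free posterior contraction for independent, nonidentically distributed data, with squared approximation error (Theorem 1). (2) We remove the need to model the class probabilities, and with it the term $C\delta$ (Theorem 2). (3) We prove lower bounds that match the exponents. They show that logarithmically many annotators are necessary and sufficient for the Hellinger rate of clean labels (Theorem 3). (4) We deduce a rate for label correction (Corollary 4).

## 2 Problem Setup

**Objective and Data.** The instances $x_i\sim\mu_i$, $i\in[N]$, are independent and lie in $[-1,1]^{d_{\rm in}}$. Write $\mu=N^{-1}\sum_i\mu_i$, and let $\mathbb E_x$ denote integration against $\mu$. Given $x$, the unobserved label $y\in[K]$ has distribution $\eta_0(x)$, called the base model. Given $x$ and $y=k$, the $R$ annotators respond independently. Annotator $r$ uses the $k$th row $\tau^{(r)}_{0,k}(x)$ of a stochastic matrix $\tau_0^{(r)}(x)$. We observe independent pairs $\mathcal D=\{x_i,z_i\}_{i=1}^N$, where $z_i\in[K]^R$ collects the annotations, and we wish to estimate $\tau_0=(\tau_0^{(r)})_{r\le R}$.

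For any probability vector $\eta$ and any tuple $\tau$ of stochastic matrices, put
$$q_k(z)=\prod_{r=1}^R\tau^{(r)}_{k,z_r},\qquad P(k,z)=\eta_kq_k(z),\qquad p(z)=\sum_kP(k,z).\tag{1}$$
Thus $P$ includes the true label, while $p$ is the observable law. Primes and the subscripts $0,\theta$ carry over from $(\eta,\tau)$ to $(q,P,p)$. We often suppress the argument $x$.

**Notation.** For probability vectors, $h^2(q,q')=\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$ and $q(f)=\sum_zq(z)f(z)$. Recall that $h^2\le\|q-q'\|_1\le2h$. Expectation over $\mathcal D$ is $\mathbb E_0$. The positive constants $c,C$ may change from line to line.

## 3 Main Results

### 3.1 Instance-dependent transition matrices without anchor points

**Network model.** The vector $\eta_\theta(x)$ and each row $\tau^{(r)}_{\theta,k}(x)$ are softmax transforms of network outputs, as specified in Appendix A.1. This includes the mixed effects model of [2].

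**Quality of a crowd.** For a stochastic matrix $T$, let $\iota(T)=\min_{\|v\|_1=1}\|v^\top T\|_1$. For $R\ge3$, let $\iota_3(\tau)$ be the third largest of the numbers $\iota(\tau^{(r)})$, and define
$$\nu(\tau)=\min\Big\{\iota_3(\tau),\ \min_{k\ne l}\frac1R\sum_{r=1}^R\big(\tau^{(r)}_{kk}-\tau^{(r)}_{kl}\big)\Big\}.$$
In place of anchors, we assume $\nu(\tau_0(x))\ge\gamma>0$ for every $x$ (Condition A.1). The three informative annotators are unknown and may change with $x$. Individual annotators may guess at random or favor a wrong class.

**Measures of error.** With $\kappa=e^{-R\gamma^2/8}$, define
$$d_1(\theta)=\mathbb E_x\sum_k\eta_{0k}\|q_{\theta k}-q_{0k}\|_1,\qquad d^2(\theta)=\mathbb E_x\sum_k\eta_{0k}\,h^2(q_{\theta k},q_{0k}),$$
$$d_w^2(\theta)=\mathbb E_x\sum_k\frac{\eta_{0k}^2}{\eta_{0k}+\kappa}\,h^2(q_{\theta k},q_{0k}).$$
By marginalization, each dominates the corresponding error of any single annotator. When all instances are anchors, $d$ is exactly the semimetric $d_n$ of [2, Theorem 1], and $d^2/2\le d_w^2\le d^2$.

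### 3.2 Bayesian analysis and posterior contraction

**Prior specification.** Let $\Pi$ be a spike and slab prior satisfying Conditions B.1–B.3 in Appendix A.3. To fix the names of the latent classes, we tilt it by the bounded penalty
$$\rho(\tau)=\min\big\{1,\ (2-2\nu(\tau)/\gamma)_+^2\big\}.$$
The tilt involves the instances but not the annotations. Conditionally on the instances, we therefore have an ordinary Bayes posterior,
$$\Pi(d\theta\mid\mathcal D)\ \propto\ \prod_{i=1}^Np_\theta(z_i\mid x_i)\cdot e^{-\sum_i\rho(\tau_\theta(x_i))}\,\Pi(d\theta).\tag{2}$$

**The rate.** Suppose the networks have depth at most $H$ and $J$ parameters in total, and put $\Lambda=H\log N+\log J$. Let $1\le s\le N$. Let $\theta^*$ be *any* parameter with at most $s$ nonzero entries and $\|\theta^*\|_\infty\le N^{A_0}$, where $A_0$ is a constant of the prior. Define
$$\varpi^2=\mathbb E_x\Big\{\mathrm{KL}(\eta_0\|\eta_{\theta^*})+\max_k\mathrm{KL}(q_{0k}\|q_{\theta^*k})\Big\},\qquad\zeta_N=\frac{s\Lambda}N,\qquad\epsilon_N^2=\varpi^2+\zeta_N.\tag{3}$$
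The prior does not depend on $s$, so the results hold for the best choice of $(s,\theta^*)$. Throughout, $R\le N$ and $N\ge\max\{4,3/\sqrt\gamma\}$. We say that a loss $\ell$ *contracts at rate* $a_N$ if
$$\mathbb E_0\,\Pi\{\ell(\theta)>Ma_N\mid\mathcal D\}\le C/M\quad\text{for all }M\ge1.$$
In particular, this posterior mass tends to zero in probability for every sequence $M=M_N\to\infty$.

**Theorem 1.** *Suppose Conditions B.1–B.3 hold.*

*(a) Under Condition A.1, both $\mathbb E_x\|P_\theta-P_0\|_1^2$ and $d_1^2$ contract at rate $\epsilon_N^2$.*

*(b) If in addition the true transition probabilities are at least $\varsigma>0$ (Condition A.2), then $d_w^2$ contracts at rate $\epsilon_N^2$.*

*(c) If in addition the overlap Condition A.3 holds with exponent $\alpha\ge0$, as it always does for $\alpha=0$, then $d^2$ contracts at rate*
$$\epsilon_N^2+\big(e^{-R\gamma^2/8}\,\epsilon_N^2\big)^{\frac{1+\alpha}{2+\alpha}}.\tag{4}$$

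*(d) Suppose instead that every instance is an anchor point of known class. Set $\eta_\theta=\eta_0$ and $\rho=0$ in (2). Then $d^2$ contracts at rate $\epsilon_N^2$ for every $R\ge1$, without Conditions A.1–A.3.*

*The constants depend only on the constants in the conditions used, and in (b) and (c) also on $K$. They do not depend on $R$.*

*Remark 1.* Part (d) is the setting of [2]. There, $K$, $R$ and the regression weights are fixed. The KL divergence between two softmax vectors is at most half the squared sup-distance of their logits, so $\varpi^2=O(\varpi_{n1}^2+\varpi_{n2}^2)$. The complexity terms have the same order when the input dimension is polynomial in $n$. If $\varpi\asymp s^{-b}$ and $\Lambda$ is polylogarithmic, the squared rate improves from $n^{-b/(b+1)}$ to $n^{-2b/(2b+1)}$, up to logarithms. Squared approximation errors are familiar in supervised Bayesian deep learning [11]; the main advance is (a)–(c).

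*Remark 2.* Part (b) controls all pseudo anchor sets at once, without locating them. For every $\delta<1$,
$$\mathbb E_x\sum_k\mathbf 1(\eta_{0k}\ge1-\delta)\,h^2(q_{\theta k},q_{0k})\le\frac{2\,d_w^2(\theta)}{(1-\delta)^2}.$$

**Dispensing with the base model.** The rate (3) pays for approximating $\eta_0$, which the anchor-based result does not. This cost can be avoided by replacing the likelihood with tests that are valid for every base model. The construction follows the test-based posteriors of Baraud [12] and the reciprocal e-values of Grünwald [13]. What is specific to our problem is the existence of suitable tests.

Let $G=256\gamma^{-4}$. If $\nu(\tau),\nu(\tau')\ge\gamma/2$, let $g_{\tau,\tau'}:[K]^R\to[-1,1]$ be the function of least Euclidean norm such that
$$q_k(g)\le0\quad\text{and}\quad q'_k(g)\ge\|q_k-q_k'\|_1/G\qquad\text{for all }k.\tag{5}$$
Appendix B.3 shows that it exists. Set $g\equiv2/G$ if $\nu(\tau)<\gamma/2$, and $g\equiv0$ in the remaining case. Given $\lambda=\lambda_{\theta,\theta'}(x)\in[0,1]$, define
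$$F_{\theta,\theta'}(x,z)=\lambda\,g_{\tau_\theta(x),\tau_{\theta'}(x)}(z)-\lambda^2,\qquad W_\theta=\int e^{\sum_iF_{\theta,\theta'}(x_i,z_i)}\,\Pi(d\theta'),$$
$$\Pi^\dagger(d\theta\mid\mathcal D)\propto W_\theta^{-1}\,\Pi(d\theta).$$

**Theorem 2.** *Suppose Conditions A.1 and B.1–B.3 hold, and let $\eta_0$ be any measurable function. Let $\theta$ parametrize only the transition networks, and delete the term $\mathrm{KL}(\eta_0\|\eta_{\theta^*})$ from (3). Each bound below holds with expected $\Pi^\dagger$-probability at least $1-e^{-N\epsilon_N^2}$, with $C$ independent of $K$, $R$, $\eta_0$, $\lambda$ and $\delta$.*

*(a) For a constant $\lambda\in(0,1]$, we have $d_1(\theta)\le C(\lambda+\epsilon_N^2/\lambda)$. In particular, $\lambda\asymp\epsilon_N$ gives $d_1=O(\epsilon_N)$.*

*(b) Suppose the instances are $\delta$-pseudo anchors: $\eta_{0,k(x)}(x)\ge1-\delta$ for $\mu$-almost every $x$, with $k(\cdot)$ known and $\delta<1$. Take $\lambda=(1-\delta)\|q_{\theta,k(x)}-q_{\theta',k(x)}\|_1/(4G)$. Under Condition A.2,*
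$$\mathbb E_x\,h^2(q_{\theta,k(x)},q_{0,k(x)})\le\frac{C\,\epsilon_N^2}{\varsigma(1-\delta)^2}.$$

Part (b) uses the same data as the pseudo anchor extension in [2]. Under Condition A.1, it turns the additive error $C\delta$ into a constant factor.

### 3.3 Information-theoretic limits and label correction

**Minimax lower bounds.** The second term in (4) cannot be removed by any method. Let $K=2$, and let the instances be uniform on $[0,1]$. Consider two ReLU networks, each with one hidden layer of width $N$. One gives the logits of $\eta$, and the other gives transition logits shared by all annotators. Let $\mathcal M$ consist of the models that these networks represent exactly with at most $s$ nonzero parameters, each bounded by $N^2$, and that satisfy Conditions A.1–A.3 with $\gamma=1/2$, $\varsigma=1/10$ and $C_0=2^{1+\alpha}$.

**Theorem 3.** *For each $\alpha\ge0$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$, $18\le s\le N$ and $R\ge3$, then every estimator of $\tau_0$, possibly randomized, satisfies*
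$$\sup_{\mathcal M}\mathbb E_0d_1\ge c\sqrt{\frac sN},\qquad\sup_{\mathcal M}\mathbb E_0d_w^2\ge\frac{cs}N,\qquad\sup_{\mathcal M}\mathbb E_0d^2\ge c\Big\{\frac sN+\Big(3^{-R}\frac sN\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$
*Apart from the term containing $3^{-R}$, these bounds hold even if the true labels are observed.*

*Remark 3.* On $\mathcal M$ we have $\epsilon_N^2=O(s\log N/N)$. Integrating the tails in Theorem 1 bounds the risk of a posterior draw, at the cost of at most one more logarithm. Hence the rates for $d_1$ and $d_w$ are minimax up to logarithms, and so is (4) for fixed $R$.

The second term of (4) is at most the first once $R\ge8\log(1/\epsilon_N^2)/\{\gamma^2(1+\alpha)\}$. Conversely, suppose $s\le N^{1-b}$ for a fixed $b>0$. By Theorem 3, attaining $d^2$-risk $s/N$ up to logarithms requires $R\ge c\log N$.

**Label correction.** Let $\bar y_\theta(x,z)$ maximize $P_\theta(k,z\mid x)$ over $k$. Up to ties, this is the pairwise likelihood ratio rule of [2] with threshold one and class prior $\eta_\theta$. Let $\Re(\theta)$ be its error probability on a new item with $x\sim\mu$. Let $\Re_0$ be the error of the Bayes rule that knows $(\eta_0,\tau_0)$.

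**Corollary 4.** *Under the conditions of Theorem 1(a), $\{\Re(\theta)-\Re_0\}^2$ contracts at rate $\epsilon_N^2$.*

## 4 Conclusion

Three informative annotators and a correct average plurality can replace anchor points in learning instance-dependent transition matrices. In total variation, the missing true labels cost at most logarithmic factors. In class-conditional Hellinger distance, they carry an unavoidable cost that depends on class overlap and decays exponentially in the number of annotators.

## Limitations and Extensions

The anchor-free results need conditionally independent annotations, at least three per instance, and a known lower bound $\gamma$. The constants multiplying $R$ in the exponents of Theorems 1 and 3 do not match. Theorem 2 concerns a generalized posterior, and its part (a) requires tuning $\lambda$. All guarantees are statistical; we do not give an efficient sampler.

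# Supplemental Materials

Section A lists the conditions. Section B.1 proves the preliminary inequalities, and Sections B.2–B.5 prove the main results.

## A Regularity Conditions

### A.1 Network structure

The vector $\theta\in\mathbb R^J$ collects the weights and biases of finitely many feedforward networks, each with at most $H$ affine layers. The activation $\sigma$ is 1-Lipschitz, with $|\sigma(0)|\le1$. Every logit of $\eta_\theta$ and of $\tau^{(r)}_{\theta,k}$ is a sum of at most two output coordinates. The model of [2] is obtained by regarding its regression weights as the last layers of its two networks.

### A.2 Conditions for the true model

**A.1** $R\ge3$, and $\nu(\tau_0(x))\ge\gamma$ for all $x$, where $\gamma\in(0,1]$.

**A.2** Every entry of every $\tau_0^{(r)}(x)$ is at least $\varsigma>0$.

**A.3** $\sum_k\mu\{x:0<\eta_{0k}(x)\le t\}\le C_0t^\alpha$ for all $t>0$.

### A.3 Conditions for the prior

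Fix $A_0\ge2$ and $A_1>0$, and put $\beta=e^{-(A_0+10)\Lambda}$. Under $\Pi$, the coordinates of $\theta$ are independent with a common law $\pi$ satisfying the following.

**B.1** On $[-N^{A_0}-1,N^{A_0}+1]$, $\pi$ is at least $e^{-A_1\Lambda}$ times Lebesgue measure.

**B.2** $\pi\{|u|>\beta\}\le e^{-2\Lambda}$.

**B.3** $\pi\{|u|>N^{A_0+1}\}\le e^{-N}/J$.

### A.4 Remark

1. Since $\|v^\top T\|_1\ge\sum_k|v_k|(2T_{kk}-1)$, Condition A.1 holds if $R\ge3$ and all diagonal entries are at least $(1+\gamma)/2$. Lower accuracies are also allowed: $T=aI+(1-a)\mathbf 1\mathbf 1^\top/K$ has $\iota(T)\ge a/2$ and margin $a$.

2. Condition A.2 is the sufficient condition given in [2, Condition A.4.1]. Condition A.3 is a version of the small value bound of [14] that permits exact zeros. It always holds with $\alpha=0$ and $C_0=K$.

3. Conditions B.1–B.3 are a variant of those in [2, 15], imposed here on the last layers as well. For large $N$, they hold with $A_1=A_0+4$ for $\pi=e^{-3\Lambda}\mathcal N(0,N^{2A_0})+(1-e^{-3\Lambda})\mathcal N(0,\beta^4)$.

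## B Proofs

As is usual for mixture models [16], we transfer contraction of the observable law to its latent components through an inverse inequality. Here the inequality must be uniform over all class probabilities, including zero.

### B.1 Preliminaries

We use two elementary facts. First, each $\iota(\tau^{(r)})$ and each averaged margin is 1-Lipschitz in the largest $\ell_1$ distance between corresponding rows. The same then holds for $\nu$, and marginalization gives
$$|\nu(\tau)-\nu(\tau')|\le\max_k\|q_k-q_k'\|_1.\tag{6}$$
Second, let $f,f'$ be probability vectors and $a,a'$ real numbers. Summing coordinates gives $|a-a'|\le\|af-a'f'\|_1$, and therefore
$$\max(|a|,|a'|)\,\|f-f'\|_1\le2\|af-a'f'\|_1.\tag{7}$$

#### B.1.1 From the observable law to the latent law

**Lemma 1.** *If $\nu(\tau),\nu(\tau')\ge\gamma>0$, then for all probability vectors $\eta,\eta'$,*
$$\|P-P'\|_1\le4\gamma^{-4}\|p-p'\|_1.$$

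*Proof.* **Step 1: a common basis.** Choose annotators $a\ne b$ with $\iota(\tau^{(a)})\ge\gamma$ and $\iota(\tau'^{(b)})\ge\gamma$. Write $A,A'$ for the two matrices of annotator $a$, and $B,B'$ for those of annotator $b$. Then $A$ and $B'$ are invertible.

Let $c_k,c'_k$ be the joint laws of the remaining annotations given class $k$. In each model, some remaining annotator has $\iota\ge\gamma$. Hence
$$\|c_j-c_l\|_1\ge2\gamma,\qquad\|c'_j-c'_l\|_1\ge2\gamma\qquad(j\ne l).\tag{8}$$

Define real coefficients by $\eta_jB_j=\sum_kS_{jk}B'_k$ and $\eta'_kA'_k=\sum_jS'_{jk}A_j$, where a single subscript selects a row. Then
$$P(j,\cdot)=\sum_kA_j\otimes B'_k\otimes S_{jk}c_j,\qquad P'(k,\cdot)=\sum_jA_j\otimes B'_k\otimes S'_{jk}c'_k.\tag{9}$$
Put $e_{jk}=\|S_{jk}c_j-S'_{jk}c'_k\|_1$. By (9),
$$p-p'=\sum_{j,k}A_j\otimes B_k'\otimes(S_{jk}c_j-S'_{jk}c_k').$$
Applying $\iota(A)\ge\gamma$ in the first coordinate and $\iota(B')\ge\gamma$ in the second gives
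$$\sum_{j,k}e_{jk}\le\gamma^{-2}\|p-p'\|_1.$$

**Step 2: matching the classes.** By (8), the pairs $(j,k)$ with $\|c_j-c'_k\|_1<\gamma$ form a partial matching. Extend it to a permutation $\psi$ of $[K]$. If $k\ne\psi(j)$, then (7) gives $|S_{jk}|,|S'_{jk}|\le2e_{jk}/\gamma$. Using (9) and $\gamma\le1$,
$$\sum_j\|P(j,\cdot)-P'(\psi(j),\cdot)\|_1\le\sum_je_{j\psi(j)}+\sum_{j}\sum_{k\ne\psi(j)}(|S_{jk}|+|S'_{jk}|)\le4\gamma^{-3}\|p-p'\|_1.\tag{10}$$

**Step 3: removing the permutation.** Suppose $k=\psi(j)\ne j$. Let $f(z)=R^{-1}\sum_r\{\mathbf 1(z_r=j)-\mathbf 1(z_r=k)\}$. Then $|f|\le1$, $q_j(f)\ge\gamma$ and $q_k'(f)\le-\gamma$, so
$$\|P(j,\cdot)-P'(k,\cdot)\|_1\ge\gamma(\eta_j+\eta'_k).$$
The set $I$ of non-fixed points is permuted by $\psi$. Therefore
$$\sum_{j\in I}\|P(j,\cdot)-P'(j,\cdot)\|_1\le\sum_{j\in I}(\eta_j+\eta'_{\psi(j)})\le\frac1\gamma\sum_{j\in I}\|P(j,\cdot)-P'(\psi(j),\cdot)\|_1.$$
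Adding the fixed points and applying (10) finishes the proof. ∎

#### B.1.2 Product distributions

The first inequality below is due to Kontorovich [17], up to the constant. We include a short proof.

**Lemma 2.** *Let $q=\bigotimes_rf_r$ and $q'=\bigotimes_rf'_r$, and put $b_r=\|f_r-f_r'\|_1/2$. Then $\|q-q'\|_1\ge\frac12\min(1,\|b\|_2)$. If all entries of the $f_r$ are at least $\varsigma$, then*
$$h^2(q,q')\le(8/\varsigma)\,\|q-q'\|_1^2.$$

*Proof.* Assume $b\ne0$, and choose sets $E_r$ with $f'_r(E_r)-f_r(E_r)=b_r$. Put $b_*=\min(1,\|b\|_2)$ and $w=b/\max(\|b\|_2,\|b\|_2^2)$. Then $\|w\|_2\le1$ and $\sum_rw_rb_r=b_*$.

For $u\in[0,1]$, the number $\phi_r(u)=1-u+ue^{\mathrm iw_r}$ satisfies
$$1\ge|\phi_r(u)|^2\ge1-\frac{w_r^2}4,\qquad\frac d{du}\arg\phi_r(u)=\frac{\sin w_r}{|\phi_r(u)|^2}\in\Big[\frac{5w_r}6,\frac{4w_r}3\Big].$$
Let $\chi(z)=\exp\{\mathrm i\sum_rw_r\mathbf 1(z_r\in E_r)\}$. Then $q(\chi)=\prod_r\phi_r(f_r(E_r))$ has modulus at least $\sqrt3/2$. Its argument differs from that of $q'(\chi)$ by an angle in $[5b_*/6,4b_*/3]\subset[0,\pi/2]$. Thus
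$$\|q-q'\|_1\ge|q(\chi)-q'(\chi)|\ge\tfrac{\sqrt3}2\sin(5b_*/6)\ge b_*/2.$$

For the second claim,
$$h^2(q,q')\le\sum_rh^2(f_r,f'_r)\le\varsigma^{-1}\sum_r\|f_r-f_r'\|_2^2\le2\|b\|_2^2/\varsigma.$$
Since also $h^2\le2$, we obtain $h^2\le2b_*^2/\varsigma$. ∎

#### B.1.3 A weighted Hellinger inequality

**Lemma 3.** *Suppose $\nu(\tau),\nu(\tau')\ge\gamma>0$ and all entries of $\tau$ are at least $\varsigma$. There is $C=C(K,\gamma,\varsigma)$ such that, for all $\eta,\eta'$,*
$$\sum_j\frac{\eta_j^2}{\eta_j+e^{-R\gamma^2/2}}\,h^2(q_j,q'_j)\le C\,h^2(p,p').$$

*Proof.* Write $h=h(p,p')$, $\Delta_k=P(k,\cdot)-P'(k,\cdot)$ and $\xi=Ke^{-R\gamma^2/2}$. Partition $[K]^R$ into the sets $V_k$ on which $k$ wins the plurality vote, with a fixed rule for ties. Hoeffding's inequality and a union bound give
$$q_k(V_k^c),\ q_k'(V_k^c)\le\min(1,\xi).$$
By Cauchy–Schwarz, any probability vectors $f,f'$ and any set $V$ satisfy
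$$\|(f-f')\mathbf 1_V\|_1\le h(f,f')\big\{\sqrt{f(V)}+\sqrt{f'(V)}\big\}.\tag{11}$$

**Step 1: the discrepancy outside the correct voting regions.** Let $Y=\sum_k\|\Delta_k\mathbf 1_{V_k^c}\|_1$. Write $\Delta_k=\eta_k(q_k-q_k')+(\eta_k-\eta'_k)q_k'$. Applying (11), then Lemma 2 with (7), and finally Lemma 1, we get
$$Y\le\sqrt\xi\sum_k\big\{2\eta_kh(q_k,q_k')+|\eta_k-\eta_k'|\big\}\le C\sqrt\xi\,\|P-P'\|_1\le C\sqrt\xi\,h.$$

**Step 2: the discrepancy of one class.** We have $\Delta_j=(p-p')-\sum_{k\ne j}\Delta_k$, and $V_j\subset V_k^c$ for $k\ne j$. Splitting $\Delta_j$ over $V_j$ and $V_j^c$ gives
$$\|\Delta_j\|_1\le\|(p-p')\mathbf 1_{V_j}\|_1+Y.$$
Moreover, $p(V_j)\le\eta_j+\xi$ and $\sqrt{p'(V_j)}\le\sqrt{p(V_j)}+h$. By (11),
$$\|\Delta_j\|_1\le Ch\sqrt{\eta_j+\xi}+h^2.$$

If $h^2\le\eta_j$, the first term absorbs the second. Then (7) and Lemma 2 yield
$$\frac{\eta_j^2}{\eta_j+\xi}\,h^2(q_j,q'_j)\le Ch^2.$$
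If $h^2>\eta_j$, the same inequality holds because its left side is at most $2\eta_j$. Replacing $\xi$ by $\xi/K$ and summing over $j$ costs a factor of at most $K^2$. ∎

#### B.1.4 Sparse Bayesian networks

For an integer $0\le m\le N$, let $\Theta_m$ be the set of $\theta$ with $\|\theta\|_\infty\le N^{A_0+1}$ and at most $m$ coordinates outside $[-\beta,\beta]$. Let $U=\{\theta:\|\theta-\theta^*\|_\infty\le\beta\}$. Note that $U\subset\Theta_N$.

**Lemma 4.** *Under Conditions B.1–B.3, the following hold, with constants depending only on $A_0,A_1$.*

*(i) If $\theta,\theta'\in\Theta_N$ and $\|\theta-\theta'\|_\infty\le2\beta$, then $|\log(q_{\theta k}/q_{\theta'k})|\le N^{-3}$ and $|\log(p_\theta/p_{\theta'})|\le N^{-3}$ everywhere.*

*(ii) $\Pi(U)\ge e^{-Cs\Lambda}$ and $\Pi(\Theta_m^c)\le e^{-N}+e^{-(m+1)\Lambda}$.*

*(iii) $\Theta_m$ is covered by at most $e^{C_1m\Lambda}$ sets of sup-norm diameter at most $2\beta$.*

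*Proof.* (i) Put $V=N^{A_0+3}$. On $\Theta_N$ we have $\|\theta\|_1+1\le N^{A_0+2}+J\beta+1\le V$. By induction, the outputs of layer $l$ are bounded by $V^l$. Their largest difference $e_l$ between $\theta$ and $\theta'$ satisfies $e_0=0$ and
$$e_l\le Ve_{l-1}+2J\beta V^{l-1}.$$
Thus the logits differ by at most $4HJ\beta V^H$. Log-softmax is 2-Lipschitz in sup norm, and each product in (1) has at most $R+1\le2N$ factors. The logarithms in question are therefore at most
$$16NHJ\beta V^H\le16NH\,N^{-7H}\le N^{-3}.$$

(ii) Conditions B.1 and B.2 give $\Pi(U)\ge(2\beta e^{-A_1\Lambda})^s(1-e^{-2\Lambda})^J$, and the last factor is at least $1/2$. Conditions B.2 and B.3 with a union bound give $\Pi(\Theta_m^c)\le e^{-N}+(Je^{-2\Lambda})^{m+1}$. Now use $J\le e^\Lambda$.

(iii) Select at most $m$ coordinates and a grid interval of length $2\beta$ for each. Restrict all other coordinates to $[-\beta,\beta]$. There are at most $(1+J\lceil N^{A_0+1}/\beta\rceil)^m$ choices. ∎

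### B.2 Proof of Theorem 1

#### B.2.1 Contraction of the observable law

This step follows the prior mass and entropy scheme of [18], with the penalty absorbed into the likelihood. Write $\rho_\theta(x)=\rho(\tau_\theta(x))$, and define
$$L_\theta=\prod_ie^{-\rho_\theta(x_i)}\frac{p_\theta(z_i\mid x_i)}{p_0(z_i\mid x_i)},\qquad D_x(\theta)=2-e^{-\rho_\theta(x)/2}\{2-h^2(p_\theta,p_0)\}.$$
Let $D=\mathbb E_xD_x\in[0,2]$. The posterior is proportional to $L_\theta\,\Pi(d\theta)$. By independence,
$$\mathbb E_0L_\theta\le1,\qquad\mathbb E_0L_\theta^{1/2}=\prod_i\Big(1-\frac12\int D_x(\theta)\,d\mu_i\Big)\le e^{-ND(\theta)/2}.\tag{12}$$

We claim that **$D$ contracts at rate $\epsilon_N^2$**. Put $u=MN\epsilon_N^2$, so that $u\ge M$. Let
$$\mathcal B=\{\theta:D(\theta)>(2C_1+3)u/N\}.$$
After rescaling $M$, it suffices to show $\mathbb E_0\Pi(\mathcal B\mid\mathcal D)\le C/M$ for $M$ above a constant. We may assume $u\le N$, since otherwise $\mathcal B$ is empty.

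By (6), $|\rho(\tau)-\rho(\tau')|\le(4/\gamma)\max_k\|q_k-q_k'\|_1$. For $\theta,\theta'$ as in Lemma 4(i), we have $\|q_{\theta k}-q_{\theta'k}\|_1\le2N^{-3}$. Hence
$$|\log L_\theta-\log L_{\theta'}|\le(1+8/\gamma)N^{-2}\le1.\tag{13}$$

*Denominator.* Condition A.1, (6) and Pinsker's inequality give
$$\rho_{\theta^*}\le4\gamma^{-2}\max_k\|q_{\theta^*k}-q_{0k}\|_1^2\le8\gamma^{-2}\max_k\mathrm{KL}(q_{0k}\|q_{\theta^*k}).$$
Also, $\mathbb E_x\mathrm{KL}(p_0\|p_{\theta^*})\le\mathbb E_x\mathrm{KL}(P_0\|P_{\theta^*})\le\varpi^2$. Thus $\mathbb E_0\log(1/L_{\theta^*})\le CN\varpi^2$.

Since $\{\log(1/L)\}_+\le\log(1/L)+L$, Markov's inequality gives
$$\mathbb P_0(L_{\theta^*}<e^{-u/4})\le4(CN\varpi^2+1)/u\le C/M.$$
Outside this event, (13) and Lemma 4(ii) imply, for large $M$,
$$\int L_\theta\,d\Pi\ge e^{-1}\,\Pi(U)\,L_{\theta^*}\ge e^{-u/2}.$$

*Numerator.* Take $m=\lfloor u/\Lambda\rfloor$. By (12) and Lemma 4(ii), $\mathbb E_0\int_{\Theta_m^c}L_\theta\,d\Pi\le2e^{-u}$.

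Choose one point of $\mathcal B\cap\Theta_m$ from each covering set in Lemma 4(iii) that meets it. By (12), the probability that some chosen point has $L_\theta>e^{-u}$ is at most
$$e^{C_1u}\,e^{u/2}\,e^{-(2C_1+3)u/2}=e^{-u}.$$
Otherwise, (13) gives $L_\theta\le e^{1-u}$ throughout $\mathcal B\cap\Theta_m$.

Combining these bounds,
$$\mathbb E_0\Pi(\mathcal B\mid\mathcal D)\le C/M+e^{-u}+(e+2)e^{-u/2}\le C/M.$$
This proves the claim.

#### B.2.2 Contraction of the transition matrices

We always have $D_x\ge h^2(p_\theta,p_0)$. If $\nu(\tau_\theta(x))<\gamma/2$, then $\rho_\theta(x)=1$, so $D_x\ge2-2e^{-1/2}>1/2$.

(a) Where $\nu(\tau_\theta(x))\ge\gamma/2$, apply Lemma 1 with $\gamma/2$. Elsewhere, use $\|P_\theta-P_0\|_1^2\le4\le8D_x$. This gives $\|P_\theta-P_0\|_1^2\le C\gamma^{-8}D_x$ for every $x$. By (7) and Jensen's inequality, $d_1^2\le4\,\mathbb E_x\|P_\theta-P_0\|_1^2$. Both assertions now follow from the claim.

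(b) Split into the same two cases and use Lemma 3 with $\gamma/2$, taking the true model as the unprimed one. The integrand of $d_w^2$ is at most 2, so we obtain $d_w^2\le CD$.

(c) If $\eta>t>0$, then $\eta\le(1+\kappa/t)\,\eta^2/(\eta+\kappa)$. Condition A.3 therefore gives
$$d^2\le(1+\kappa/t)\,d_w^2+2C_0t^{1+\alpha}.$$
Take $t=(\kappa\epsilon_N^2)^{1/(2+\alpha)}$. On the event $d_w^2\le M\epsilon_N^2$, the right side is at most $M\epsilon_N^2+(M+2C_0)t^{1+\alpha}$. Rescaling $M$ proves (4).

(d) Section B.2.1 used Condition A.1 only to control the penalty, so it applies with $\rho=0$ and $\eta_\theta=\eta_0$. Each $\eta_0(x)$ is now a unit vector, and hence $D=d^2$. ∎

### B.3 Proof of Theorem 2

**Step 1: existence of the tests.** We separate two convex hulls, as in the testing theory of Le Cam and Birgé. Suppose $\nu(\tau),\nu(\tau')\ge\gamma/2$. By (7) and Lemma 1, all $\eta,\eta'$ satisfy
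$$\frac1G\sum_k\eta'_k\|q_k-q'_k\|_1\le\frac12\|p-p'\|_1=\max_{\|f\|_\infty\le1/2}\Big\{\sum_k\eta_k'q_k'(f)-\sum_j\eta_jq_j(f)\Big\}.$$
The expression in braces minus the left side is affine in $f$ and affine in $(\eta,\eta')$. By the minimax theorem, a single $f$ with $\|f\|_\infty\le1/2$ satisfies
$$q'_k(f)-q_j(f)\ge\|q_k-q_k'\|_1/G\qquad\text{for all }j,k.$$
Then $g=f-\max_jq_j(f)$ takes values in $[-1,1]$ and satisfies (5). The solution of least norm is unique and semialgebraic in $(\tau,\tau')$, hence measurable.

**Step 2: exponential moments.** Fix $x,\theta,\theta'$. Write $a=\max_k\|q_{\theta k}-q_{0k}\|_1$, define $a'$ likewise for $\theta'$, and put $T=\sum_k\eta_{0k}\|q_{\theta k}-q_{\theta'k}\|_1$. Then
$$p_0(g)\le a,\qquad p_0(g)\ge T/G-a'.\tag{14}$$

For the first inequality, if $\nu(\tau_\theta)\ge\gamma/2$, use $q_{\theta k}(g)\le0$ and $|g|\le1$. Otherwise $g=2/G\le\gamma/2\le a$, by (6). For the second, if $\nu(\tau_{\theta'})\ge\gamma/2$, use the second part of (5), which also holds for $g\equiv2/G$. Otherwise $g\ge0$ and $T/G\le2/G\le a'$.

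Hoeffding's lemma and (14) give
$$\log p_0(e^F)\le\lambda a-\frac{\lambda^2}2\le\frac{a^2}2,\qquad\log p_0(e^{-F})\le-\frac{\lambda T}G+2\lambda^2+\frac{a'^2}2.$$
In both parts of the theorem, the last bound is at most $-u_\theta(x)+v+a'^2$, with $u_\theta$ and $v$ as follows.

* In (a), use $T\ge\sum_k\eta_{0k}\|q_{\theta k}-q_{0k}\|_1-a'$. We may take
$$u_\theta=\frac\lambda G\sum_k\eta_{0k}\|q_{\theta k}-q_{0k}\|_1,\qquad v=3\lambda^2.$$
* In (b), we have $\lambda T/G\ge4\lambda^2$ and $\|q_{\theta k}-q_{\theta'k}\|_1^2\ge\frac12\|q_{\theta k}-q_{0k}\|_1^2-a'^2$. We may take
$$u_\theta=\frac{(1-\delta)^2}{16G^2}\|q_{\theta,k(x)}-q_{0,k(x)}\|_1^2,\qquad v=0.$$

In both cases $0\le u_\theta\le1$ and $0\le v+a'^2\le7$. For $u\in[0,1]$ and $b\in[0,7]$, we have $e^{-u+b}\le1-u/2+Cb$. For parameters in $U$, Pinsker's inequality and Lemma 4(i) give $\mathbb E_xa^2\le2(\varpi^2+N^{-3})\le2\epsilon_N^2$. Integrating over the independent instances yields
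$$\mathbb E_0e^{\sum_iF_{\theta,\theta'}}\le e^{CN\epsilon_N^2}\quad(\theta\in U),\qquad\mathbb E_0e^{-\sum_iF_{\theta,\theta'}}\le e^{-N\mathbb E_xu_\theta/2+CN(v+\epsilon_N^2)}\quad(\theta'\in U).\tag{15}$$

**Step 3: concentration.** Let $\Pi_U$ be the prior conditioned on $U$. Put
$$\mathcal B=\{\theta:\mathbb E_xu_\theta>t\},\qquad Y=\int_{\mathcal B}W_\theta^{-1}d\Pi,\qquad Z=\int W_\theta^{-1}d\Pi.$$
Jensen's inequality gives
$$\frac1Z\le\frac1{\Pi(U)}\int W_\theta\,\Pi_U(d\theta),\qquad\frac1{W_\theta}\le\frac1{\Pi(U)}\int e^{-\sum_iF_{\theta,\theta'}}\,\Pi_U(d\theta').$$
Since $Y/Z\le1$, Cauchy–Schwarz, (15) and Lemma 4(ii) imply
$$\mathbb E_0\Pi^\dagger(\mathcal B\mid\mathcal D)\le\mathbb E_0\sqrt{Y/Z}\le\sqrt{\mathbb E_0Y\;\mathbb E_0Z^{-1}}\le e^{-Nt/4+CN(v+\epsilon_N^2)}.$$
Take $t=4(C+1)(v+\epsilon_N^2)$, so that the bound is at most $e^{-N\epsilon_N^2}$. The first choice of $(u_\theta,v)$ proves (a). The second, together with Lemma 2, proves (b). ∎

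### B.4 Proof of Theorem 3

We use Assouad's hypercube method.

**Step 1: construction.** Let $m=\lfloor s/18\rfloor\ge s/36$. For $t\in(0,1/2]$ and $u\in(0,1]$ chosen below, put $b=t^\alpha/2$. With $\sigma$ the ReLU, define
$$\operatorname{logit}\eta_2(x)=\operatorname{logit}(t)\,\{1-\sigma(x/b-1)+\sigma(x/b-2)\}.$$
Thus $\eta_2=t$ on $[0,b]$, it rises to $1/2$ on $[b,2b]$, and it stays there afterwards. The sum $\sum_k\mu\{0<\eta_k\le w\}$ is zero for $w<t$. It is at most $2b\le w^\alpha$ for $t\le w<1/2$, and at most $2\le2^{1+\alpha}w^\alpha$ for $w\ge1/2$. So Condition A.3 holds.

Split $[0,b]$ into $m$ equal intervals $I_j$. Let $\phi_j$ be the symmetric triangular bump of height one on $I_j$. For $v\in\{0,1\}^m$, every annotator is correct with probability $3/4$ on class 1. On class 2, the log-odds of being correct are
$$\log3+\sqrt{u/R}\,\sum_jv_j\phi_j(x).$$
All accuracies lie in $[3/4,9/10]$, so Conditions A.1 and A.2 hold.

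Each bump uses three ReLU units and at most nine parameters. The base model uses at most seven, and the two transition biases use two more. The total is at most $9m+9\le s$. The magnitudes are at most $\max\{2m/b,\log(1/t)\}$, which we bound in Step 3.

**Step 2: neighboring models.** For $x\in I_j$, let $Q$ and $Q_x$ be the class-2 annotation laws when $v_j=0$ and $v_j=1$. The two accuracies differ by between $0.09\sqrt{u/R}\,\phi_j(x)$ and $\sqrt{u/R}/4$. Lemma 2 and the product formula for $\chi^2$ give
$$2h(Q_x,Q)\ge\|Q_x-Q\|_1\ge c\sqrt u\,\phi_j(x),\qquad\chi^2(Q_x\|Q)\le\Big(1+\frac u{3R}\Big)^R-1\le u.$$

The class-1 law $q_1$ satisfies $Q\le3^Rq_1$. The $\chi^2$ divergence between the two observable laws at $x$ is therefore
$$t^2\sum_z\frac{(Q_x(z)-Q(z))^2}{(1-t)q_1(z)+tQ(z)}\le u\min\{t,\ 2\cdot3^Rt^2\}.$$
Hence the KL divergence between the two sample distributions is at most
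$$\frac{Nb}m\,u\min\{t,\ 2\cdot3^Rt^2\}.\tag{16}$$
If the true labels are also observed, it is at most $Nbut/m$.

Suppose this divergence is at most $1/4$. By Pinsker's inequality, the two sample distributions then have overlap at least $1/2$. For any estimate, the triangle inequality shows that its two $d^2$-losses on $I_j$, under $v_j=0$ and $v_j=1$, sum to at least
$$\frac t2\int_{I_j}h^2(Q_x,Q)\,dx\ge\frac{c\,tub}m.$$
Its two $d_1$-losses likewise sum to at least $c\,t\sqrt u\,b/m$. Integrate against the overlap, average over the other coordinates of $v$, and sum over $j$. This gives
$$\max_v\mathbb E_vd^2\ge c\,t^{1+\alpha}u,\qquad\max_v\mathbb E_vd_1\ge c\,t^{1+\alpha}\sqrt u.\tag{17}$$

**Step 3: choice of $t$ and $u$.** First take $t=1/2$ and $u=m/N$. The divergence is at most $1/4$, with or without the true labels. The parameters are at most $2^{2+\alpha}N$, which is below $N^2$ for large $N$. Here $\eta\equiv(1/2,1/2)$, so $d_w^2\ge d^2/3$. Thus (17) gives all the bounds that do not involve $3^{-R}$.

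Next take $u=1$ and $t=\frac12(3^{-R}m/N)^{1/(2+\alpha)}$. We may assume $(2t)^{1+\alpha}\ge m/N$, since otherwise the first choice already gives the full bound. Then $2m/b\le2^{3+\alpha}N$ and $\log(1/t)\le\log(2N)$, so the parameters are again below $N^2$ for large $N$. The divergence (16) is at most $(N/m)3^Rt^{2+\alpha}\le1/4$. Now (17) gives the lower bound $c(3^{-R}m/N)^{(1+\alpha)/(2+\alpha)}$ for $d^2$. Taking the larger of the two bounds completes the proof. ∎

### B.5 Proof of Corollary 4

Fix $(x,z)$. Let $j$ maximize $P_0(\cdot,z)$, and let $k=\bar y_\theta(x,z)$. Since $P_\theta(k,z)\ge P_\theta(j,z)$,
$$P_0(j,z)-P_0(k,z)\le\sum_l|P_0(l,z)-P_\theta(l,z)|.$$
Summing over $z$ and integrating over $x$ gives $0\le\Re(\theta)-\Re_0\le\mathbb E_x\|P_\theta-P_0\|_1$. The result follows from Jensen's inequality and Theorem 1(a). ∎
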